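\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{R}}

\title{\bf A Multilevel Holding Method for Risk-Averse\\ Online Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated convex games in which every agent minimizes the conditional value at risk (CVaR) of its cost and observes only its own cost values. With $T$ episodes and about $T^a$ samples per episode, $a\in(0,1)$, the best regret bound known to us is $\tilde\Oh(T^{1-a/4})$. We reduce it to $\tilde\Oh(T^{\max\{1/2,(2-a)/3\}})$ with high probability, using the same samples and fewer assumptions on the costs. One sample per episode already gives $\tilde\Oh(T^{2/3})$. The agents exchange no messages, but they hold their actions over blocks of episodes whose lengths come from a common random seed. Without a common seed, a simple gradient method achieves $\tilde\Oh(T^{(3-a)/4})$. We also prove that these two rates are optimal up to logarithmic factors, for random and for fixed block lengths respectively, when the other agents may choose arbitrary actions for each block.
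\end{abstract}

\section{Introduction}
Online convex games \cite{gordon} model agents that repeatedly make decisions whose costs depend on the decisions of everyone else, as firms do in a market or drivers in a road network. An agent usually knows neither its cost function nor the actions of the others, and has to learn from the costs it incurs. Its success is measured by its regret against the best fixed action in hindsight. When rare large losses matter more than the average, the expected cost is replaced by a risk measure. A standard choice is the conditional value at risk (CVaR), the mean of the worst $\alpha$-fraction of the outcomes.

The difficulty with CVaR is that its empirical estimate is biased. A single agent in a stationary environment can avoid the bias by learning the threshold in the variational formula of \cite{ru} along with its action, as is done for convex bandits in \cite{cardoso}. In a game this does not suffice, because the right threshold moves with the unobserved actions of the other agents. Another remedy, developed in \cite{levy} for offline optimization with gradients, is to minimize the expectation of the empirical CVaR and to estimate it by multilevel Monte Carlo \cite{blanchet}.

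Risk-averse online convex games with bandit feedback were introduced by Wang, Shen and Zavlanos \cite{wsz}. Their agents draw on the order of $T^a$ samples in each of $T$ episodes and achieve regret $\tilde\Oh(T^{1-a/4})$. Our starting point is the momentum method of Wang, Shen, Bell, Nivison, Zavlanos and Johansson \cite{source}, whose main theorem gives the same rate. Later work treats Nash equilibrium seeking \cite{nash}, cooperative optimization over networks \cite{distributed}, and the dynamic regret of one agent in a changing environment \cite{nonstat,varying}. In \cite{varying}, the bandit bound still contains $T^{1-a/4}$, and the bound with gradient feedback contains $T^{1-a/2}$. We know of no improvement on the rate of \cite{wsz,source} for games.

In this paper, we obtain regret $\tilde\Oh(\sqrt T+T^{(2-a)/3})$ for the feedback, sampling rule and regret of \cite{source}, without the assumption made there on the distribution functions. Thus the regret is $\tilde\Oh(\sqrt T)$ for every $a\ge1/2$, whereas the earlier exponent always exceeds $3/4$. The idea is that all agents occasionally hold their actions for a long, random number of episodes. The long blocks correct the bias of the short ones, and they are rare enough to add little to the regret. The method needs a common random seed, and its computational cost is exponential in the dimension. We therefore also give a projected gradient method that has neither drawback and achieves $\tilde\Oh(T^{(3-a)/4})$, which improves on \cite{source} by a factor $T^{1/4}$. Finally, we determine the optimal rates against opponents that keep to the blocks but are otherwise arbitrary. The exponent is $1-a/2$ without holding, $(3-a)/4$ with fixed blocks, and $\max\{1/2,(2-a)/3\}$ with random blocks.

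Several of our tools come from earlier work. The convex surrogate and its multilevel estimate are from \cite{levy,blanchet}, and holding actions over fixed blocks is a familiar device in online learning; see, e.g., \cite{arora}. Our update is the high-probability exploration-by-optimization rule of \cite{foster}, which builds on \cite{lg}, and its analysis relies on a geometric theorem of Lattimore \cite{lattimore}. The lower bounds use moment matching, as in \cite{lepski,tian}. Our contribution is to turn multilevel estimation into a schedule for simultaneous play, to control the regret that this schedule causes, and to show that the resulting trade-off cannot be improved. Along the way we need a convex bandit guarantee that depends only on the second moment of the feedback. The bounded feedback of \cite{foster} and the sub-Gaussian noise of \cite{bakhtiari} are too restrictive here, since the multilevel estimate can be as large as $T$.

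Section~\ref{sec:problem} describes the game and the schedules. Section~\ref{sec:prelim} collects the facts about CVaR and convex functions that we use. Section~\ref{sec:method} presents the method and bounds its regret, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} closes with open questions.

\section{Problem definition}\label{sec:problem}
There are $N$ agents. Agent $i$ chooses $x_i$ from a compact convex set $\X_i\subset\mathbb R^{d_i}$ with nonempty interior and diameter at most $D_x$. At the joint action $x=(x_i,x_{-i})$ it incurs the cost $J_i(x,\xi_i)$, where $\xi_i$ is random. We keep the first two assumptions of \cite{source}.

\begin{assumption}\label{as:convex}
For all $i$, $x_{-i}$ and $\xi_i$, the map $x_i\mapsto J_i(x_i,x_{-i},\xi_i)$ is convex and takes values in $[-U,U]$.
\end{assumption}
\begin{assumption}\label{as:lip}
For all $i$ and $\xi_i$, the map $x\mapsto J_i(x,\xi_i)$ is $L_0$-Lipschitz.
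\end{assumption}

The third assumption of \cite{source} is that the distribution function $F_i^x$ of $J_i(x,\xi_i)$ satisfies
\begin{equation}\label{eq:cdf}
\sup_y|F_i^x(y)-F_i^{x'}(y)|\le C_0\|x-x'\|.
\end{equation}
Our upper bounds do not use \eqref{eq:cdf}, and our lower bounds hold even when it is imposed.

For a risk level $\alpha_i\in(0,1]$, the objective of agent $i$ is
\begin{equation}\label{eq:ru}
C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi_i)]=\min_{\nu\in\mathbb R}\Big\{\nu+\frac1{\alpha_i}\E\big(J_i(x,\xi_i)-\nu\big)_+\Big\}.
\end{equation}
For continuous distributions this is the expected cost conditioned on exceeding its $(1-\alpha_i)$-quantile \cite{ru}. We write $\alpha=\min_i\alpha_i$. In episode $t=1,\dots,T$, where $T\ge2$, a joint action $x_t$ is played $n_t$ times with fresh independent noise, and each agent sees only its own $n_t$ costs. The regret of agent $i$ is
\[
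\Reg_{C_i}(T)=\sum_{t=1}^TC_i(x_{i,t},x_{-i,t})-\min_{z\in\X_i}\sum_{t=1}^TC_i(z,x_{-i,t}).
\]
We first treat a constant number of samples $n_t=n\ge1$, and then the rule of \cite{wsz,source},
\begin{equation}\label{eq:nt}
n_t=\lceil bU^2(T-t+1)^a\rceil,\qquad a,b\in(0,1).
\end{equation}

A \emph{schedule} is a partition of the episodes into consecutive blocks. A \emph{fixed} schedule is known in advance. A \emph{random} schedule is drawn independently of the game and of the play, and the length of a block is disclosed only after the actions for that block have been chosen. An agent \emph{respects} the schedule if it plays one action throughout each block and chooses it, possibly at random, from what happened before the block. Agents that follow a common protocol can implement a random schedule by reading the lengths from a common seed. Holding an action is not free: every episode of a block counts in $\Reg_{C_i}(T)$, and no additional samples are drawn.

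\section{Preliminary Results}\label{sec:prelim}
Fix an agent $i$ and a confidence level $\gamma\in(0,1)$, and set
\[
d=d_i,\qquad L=\frac{L_0}{2U},\qquad \iota=\ln\frac{2dT(2+L_0D_x/U)}{\gamma}.
\]
The notation $\Oh$ hides only universal constants, while $\tilde\Oh$ also hides logarithms and the parameters that are not displayed. We work with the normalized cost $(J_i+U)/(2U)\in[0,1]$, whose CVaR is $c(x)=(C_i(x)+U)/(2U)$. Let $\hat c_m(x)$ be the CVaR of the empirical distribution of $m$ independent normalized costs at $x$, and let $c_m(x)=\E\,\hat c_m(x)$. The first lemma is a version of bounds in \cite{levy}, and we include its short proof.

\begin{lemma}\label{lem:surrogate}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold. Then $c_m$ takes values in $[0,1]$, is convex in $x_i$ and is $L$-Lipschitz in $x$. Moreover,
\[
\big(c_m(x)-c(x)\big)^2\le\E\big(\hat c_m(x)-c(x)\big)^2\le\frac1{\alpha_im}.
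\]
\end{lemma}
\begin{proof}
Fix the $m$ noise values. The empirical version of the objective in \eqref{eq:ru} is jointly convex in $(x_i,\nu)$, so $\hat c_m$ is convex in $x_i$. CVaR is monotone and commutes with adding constants, so $\hat c_m$ lies in $[0,1]$ and is $L$-Lipschitz. These properties pass to the expectation.

Let $\phi(p)=\min\{1,p/\alpha_i\}$. Let $S(y)$ be the probability that the normalized cost exceeds $y$, and let $\hat S(y)$ be its empirical version. By \eqref{eq:ru},
\begin{equation}\label{eq:tail}
c(x)=\int_0^1\phi(S(y))\,dy,\qquad \hat c_m(x)=\int_0^1\phi(\hat S(y))\,dy.
\end{equation}
We have $|\phi(p')-\phi(p)|\le|p'-p|/\max\{\alpha_i,p\}$. This is clear for $p\le\alpha_i$, and for $p>\alpha_i$ the left side equals $(1-p'/\alpha_i)_+\le(1-p'/p)_+$. Since $\hat S(y)$ has mean $S(y)$ and variance at most $S(y)/m$, we get $\E(\phi(\hat S(y))-\phi(S(y)))^2\le1/(\alpha_im)$ for every $y$. Both inequalities now follow from Jensen's inequality.
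\end{proof}

The next result is Theorem 3 of \cite{lattimore}. It says that one can sample so that either the regret is small or the observed value is informative about the loss function.

\begin{lemma}[\cite{lattimore}]\label{lem:lattimore}
Let $\mathcal K\subset\mathbb R^d$ be a convex body that contains a unit ball, let $M\ge1$ be an integer, and let $\sigma=1/((M+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathcal H$ be the set of $M$-Lipschitz, $\sigma$-strongly convex functions from $\mathcal K$ to $[0,1]$. For every $\bar f\in\mathcal H$ and every finitely supported distribution $\mu$ on $\mathcal H$, there is a probability measure $\rho$ on $\mathcal K$ such that
\[
\int\bar f\,d\rho-\int\min_{\mathcal K}f\,d\mu(f)\le\frac1M+\Big(\beta\iint(\bar f-f)^2\,d\rho\,d\mu(f)\Big)^{1/2},
\]
where $\beta$ is a universal constant times $d^4\ln(Md/\sigma)$.
\end{lemma}

We need this inequality on a finite set and without strong convexity. Let $\mathcal F$ be the set of convex $L$-Lipschitz functions from $\X_i$ to $[0,1]$. Let $A\subset\X_i$ be a $1/(LT)$-net with $|A|\le(1+2LD_xT)^d$. With $\Lambda=2d\iota$ we then have $|A|e^{-\Lambda}\le\gamma/2$. For a distribution $p$ on $A$, write $\langle p,f\rangle=\sum_{z\in A}p(z)f(z)$.

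\begin{lemma}\label{lem:explore}
There is a number $\beta\ge1$, with $\beta=\Oh(d^4\iota)$, for which the following holds. Let $\lambda$ be a distribution on $A$, let $f_u\in\mathcal F$ for $u\in A$, and let $\bar f=\sum_u\lambda_uf_u$. Then some distribution $p$ on $A$ satisfies
\[
\langle p,\bar f\rangle-\sum_u\lambda_uf_u(u)\le\frac{4+2\sqrt\beta}T+\sqrt{\beta I(p)},\qquad I(p):=\sum_u\lambda_u\big\langle p,(f_u-\bar f)^2\big\rangle.
\]
\end{lemma}
\begin{proof}
By John's theorem, $\X_i=\Psi(\mathcal K)$ for an affine bijection $\Psi$ and a body $\mathcal K$ that lies between the balls of radii $1$ and $d$ about the origin. The linear part of $\Psi$ has norm at most $D_x$. Let $M=\lceil T+LD_x\rceil$, and for $f\in\mathcal F$ define
\[
\tilde f(y)=\frac1{M+1}\Big(Mf(\Psi y)+\frac{\|y\|^2}{2\operatorname{diam}(\mathcal K)^2}\Big).
\]
Then $\tilde f\in\mathcal H$ and $|\tilde f-f\circ\Psi|\le1/T$. Also $|\tilde f-\tilde g|\le|f-g|\circ\Psi$ for $f,g\in\mathcal F$. Apply Lemma~\ref{lem:lattimore} to the images of $\bar f$ and of the $f_u$, noting that $\ln(Md/\sigma)=\Oh(\iota)$. Since $f_u(u)\ge\min f_u$, we obtain a probability measure $\rho$ on $\X_i$ with
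\[
\int\bar f\,d\rho-\sum_u\lambda_uf_u(u)\le\frac3T+\Big(\beta\sum_u\lambda_u\int(f_u-\bar f)^2d\rho\Big)^{1/2}.
\]
Let $p$ be the image of $\rho$ under a nearest-point map onto $A$. This map changes each function value by at most $1/T$. Hence the left side changes by at most $1/T$ and, by Minkowski's inequality, the right side by at most $2\sqrt\beta/T$.
\end{proof}

\section{A multilevel holding method}\label{sec:method}
The method has three parts: a schedule, an estimate of the CVaR, and an update of the action distribution. It is summarized in Algorithm~\ref{alg:main}.

The agents agree on a maximal block length $B=2^h\le T$, where $h\ge0$ is an integer. Block $k$ lasts $2^{\ell_k}$ episodes. The levels $\ell_k$ are independent, common to all agents, and equal to $\ell$ with probability
\[
\pi_\ell=\frac{B}{2^\ell T}\quad(1\le\ell\le h),\qquad \pi_0=1-\frac{B-1}T.
\]
In particular, a block of maximal length occurs about once in $T$ blocks. Direct summation gives
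\begin{equation}\label{eq:moments}
\E\,2^{\ell_k}\le1+\frac{hB}T,\qquad \E\,4^{\ell_k}\le1+\frac{2B^2}T.
\end{equation}
A block of level $\ell$ provides $n2^\ell$ samples at one joint action. With $\hat c_m$ computed from the first $m$ of them, the agent forms
\begin{equation}\label{eq:Y}
\hat Y=\hat c_n+\frac{\hat c_{n2^\ell}-\hat c_{n2^{\ell-1}}}{\pi_\ell}\quad\text{if }\ell\ge1,\qquad \hat Y=\hat c_n\quad\text{if }\ell=0.
\end{equation}
It then rounds $\hat Y$ at random to $Y\in\{\lfloor\hat Y\rfloor,\lceil\hat Y\rceil\}$ in such a way that $\E[Y\mid\hat Y]=\hat Y$. The purpose of the rounding is to make the set of observations finite: since $\pi_\ell\ge1/T$, we have $Y\in\mathcal Y:=\{-T,\dots,T+1\}$.

To define the update, set
\[
V=3+\frac{12hT}{\alpha_inB},\qquad \eta=\sqrt{\frac{\Lambda}{\beta VT}},\qquad \Sigma=\frac{5+2\sqrt\beta}T+2\eta\beta V.
\]
Let $\mathcal Q$ be the set of probability kernels $Q(y|z)$ from $A$ to $\mathcal Y$ such that $\sum_yy^2Q(y|z)\le V$ for all $z$, and such that the mean $f_Q(z)=\sum_yyQ(y|z)$ is the restriction to $A$ of a function in $\mathcal F$. This set is convex, and it is compact by the Arzel\`a--Ascoli theorem. For distributions $p,q$ on $A$ with full support, a function $G:A\times A\times\mathcal Y\to\mathbb R$, and $(u,Q)\in A\times\mathcal Q$, we use the objective of \cite{foster},
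\[
\Phi_q(p,G;u,Q)=\langle p,f_Q\rangle-f_Q(u)+\frac1\eta\bigg[\sum_{z,y,v}p(z)Q(y|z)q(v)\exp\Big(\frac{G(v,z,y)-G(u,z,y)}{p(z)}\Big)-1\bigg].
\]

\begin{algorithm}[t]
\caption{Risk-averse learning with multilevel holding (agent $i$)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Common parameters $T$, $n$, $B$, risk level $\alpha_i$, confidence level $\gamma$.
\STATE Let $q_1$ be uniform on $A$
\FOR{block $k=1,2,\dots$, until $T$ episodes have been played}
\STATE Find $(p_k,G_k)$ such that $\Phi_{q_k}(p_k,G_k;u,Q)\le\Sigma$ for all $(u,Q)\in A\times\mathcal Q$
\STATE Draw $X_k\sim p_k$ privately
\STATE Read the common level $\ell_k$ and play $X_k$ for $2^{\ell_k}$ episodes
\STATE Compute the estimate \eqref{eq:Y} and round it to $Y_k$
\STATE Set $q_{k+1}(v)\propto q_k(v)\exp\big(G_k(v,X_k,Y_k)/p_k(X_k)\big)$ for $v\in A$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Assumptions \ref{as:convex} and \ref{as:lip} are in force throughout this section. We first show that $Y$ has the same mean as an estimate computed from a block of maximal length.

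\begin{lemma}\label{lem:mlmc}
If the joint action $x$ of a block is chosen independently of its level, then $\E[Y\mid x]=c_{nB}(x)$ and $\E[Y^2\mid x]\le V$.
\end{lemma}
\begin{proof}
Averaging \eqref{eq:Y} over the level gives $c_n+\sum_{\ell=1}^h(c_{n2^\ell}-c_{n2^{\ell-1}})=c_{nB}$. By Lemma~\ref{lem:surrogate} and Minkowski's inequality, $\E(\hat c_{n2^\ell}-\hat c_{n2^{\ell-1}})^2\le(1+\sqrt2)^2/(\alpha_in2^\ell)$. Therefore
\[
\E[\hat Y^2\mid x]\le2+2\sum_{\ell=1}^h\frac{6}{\alpha_in2^\ell\pi_\ell}=2+\frac{12hT}{\alpha_inB}.
\]
Rounding preserves the mean and adds at most $1/4$ to the second moment.
\end{proof}

The next lemma shows that line 3 of Algorithm~\ref{alg:main} can always be carried out. The range of $Y$ plays no role in the bound.

\begin{lemma}\label{lem:value}
For every $q$ with full support there is a pair $(p,G)$ such that $\Phi_q(p,G;u,Q)\le\Sigma$ for all $(u,Q)\in A\times\mathcal Q$.
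\end{lemma}
\begin{proof}
The function $\Phi_q$ is continuous. It is convex in $(p,G)$, because $(p,g)\mapsto pe^{g/p}$ is convex for $p>0$. The set $A\times\mathcal Q$ is compact. By Sion's minimax theorem, it therefore suffices to prove that $\inf_{p,G}\int\Phi_q\,d\mu\le\Sigma-1/T$ for every probability measure $\mu$ on $A\times\mathcal Q$. Since $\Phi_q$ is affine in $Q$ and $\mathcal Q$ is convex, we may replace $Q$ by its conditional mean given $u$. So assume that $\mu$ puts mass $\lambda_u$ on $(u,Q_u)$ for $u\in A$, and write $f_u=f_{Q_u}$ and $\bar f=\sum_u\lambda_uf_u$.

Fix $p$ with full support. For $\varepsilon>0$, choose
\[
G(v,z,y)=\frac{p(z)}2\ln\frac{\lambda_vQ_v(y|z)+\varepsilon}{q(v)}.
\]
As $\varepsilon\downarrow0$, the $\mu$-average of the triple sum in $\Phi_q$ tends to $\sum_zp(z)E(z)$, where
\[
E(z)=\sum_{u,v}\sqrt{q(u)q(v)\lambda_u\lambda_v}\;\rho_{uv}(z),\qquad \rho_{uv}(z)=\sum_y\sqrt{Q_u(y|z)Q_v(y|z)}\in[0,1].
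\]
We drop $z$ from the notation. The Cauchy--Schwarz inequality and $\sqrt t\le(1+t)/2$ give
\[
E\le\Big(\sum_{u,v}\lambda_u\lambda_v\rho_{uv}^2\Big)^{1/2}\le1-\frac12\sum_{u,v}\lambda_u\lambda_v(1-\rho_{uv}).
\]
A second use of Cauchy--Schwarz gives
\[
(f_u-f_v)^2\le\sum_yy^2\big(\sqrt{Q_u(y)}+\sqrt{Q_v(y)}\big)^2\,\sum_y\big(\sqrt{Q_u(y)}-\sqrt{Q_v(y)}\big)^2\le8V(1-\rho_{uv}).
\]
Since $\sum_{u,v}\lambda_u\lambda_v(f_u-f_v)^2=2\sum_u\lambda_u(f_u-\bar f)^2$, it follows that $\sum_zp(z)E(z)\le1-I(p)/(8V)$. Hence
\[
\inf_{p',G}\int\Phi_q(p',G;\cdot)\,d\mu\le\langle p,\bar f\rangle-\sum_u\lambda_uf_u(u)-\frac{I(p)}{8\eta V}.
\]
The right side is continuous in $p$, so the inequality holds for every distribution $p$ on $A$. Take the one from Lemma~\ref{lem:explore}. Because $\sqrt{\beta I}-I/(8\eta V)\le2\eta\beta V$ for all $I\ge0$, the right side is then at most $\Sigma-1/T$.
\end{proof}

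Suppose now that the other agents respect the schedule. For the analysis, we continue the process past the horizon until $T$ full blocks have been played, with the other agents repeating their last actions. Let $\E_k$ denote expectation given everything before block $k$ and the action $X_{-i,k}$ of the other agents in block $k$. Under this conditioning, $X_k$, $\ell_k$ and the noise are independent. Define
\[
f_k=c_{nB}(\cdot,X_{-i,k})\in\mathcal F,\qquad r_k(u)=\langle p_k,f_k\rangle-f_k(u).
\]
The following lemma bounds the regret when every block has weight one.

\begin{lemma}\label{lem:anytime}
With probability at least $1-\gamma/2$, for all $u\in A$ and all $K\le T$,
\[
\sum_{k=1}^Kr_k(u)\le\Gamma:=11\sqrt{\beta V\Lambda T}.
\]
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:surrogate} and \ref{lem:mlmc}, the conditional law $Q_k$ of $Y_k$ given $X_k$ belongs to $\mathcal Q$. Let $Z_k=q_k(u)/q_{k+1}(u)$. By line 7 of the algorithm, $\E_kZ_k$ is the triple sum in $\Phi_{q_k}(p_k,G_k;u,Q_k)$. Line 3 thus gives
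\[
\ln\E_kZ_k\le\E_kZ_k-1\le\eta\big(\Sigma-r_k(u)\big).
\]
The products $\prod_{k\le K}(Z_k/\E_kZ_k)$ form a nonnegative martingale with mean one. By Ville's inequality, they all stay below $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. Also $\prod_{k\le K}Z_k=q_1(u)/q_{K+1}(u)\ge1/|A|\ge e^{-\Lambda}$. On this event,
\[
\sum_{k\le K}r_k(u)\le T\Sigma+\frac{2\Lambda}\eta=5+2\sqrt\beta+4\sqrt{\beta V\Lambda T}\le\Gamma.
\]
A union bound over $u\in A$ finishes the proof.
\end{proof}

It remains to account for the true lengths of the blocks. This leads to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold and let $n_t=n\ge1$. Suppose that agent $i$ runs Algorithm~\ref{alg:main} and that the other agents respect the schedule, as they do if they also run Algorithm~\ref{alg:main}. Then, with probability at least $1-\gamma$,
\begin{equation}\label{eq:general}
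\Reg_{C_i}(T)=\Oh\bigg(Ud_i^{5/2}\iota^{3/2}\Big(\sqrt T+\frac T{\sqrt{\alpha_inB}}+B\Big)\bigg).
\end{equation}
In particular, let $B_*=T^{2/3}(\alpha n)^{-1/3}$, and let $B$ be the largest power of two not exceeding $\min\{T,\max\{1,B_*\}\}$. Then, with probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
\Reg_{C_i}(T)=\Oh\bigg(Ud_i^{5/2}\iota^{3/2}\Big(\sqrt T+\frac{T^{2/3}}{(\alpha n)^{1/3}}\Big)\bigg).
\end{equation}
\end{theorem}
\begin{proof}
Let $\tau_k=\min\{2^{\ell_k},T-\sum_{j<k}\tau_j\}$ be the number of episodes of block $k$ that lie within the horizon, so that $\sum_{k\le T}\tau_k=T$. Put $D_k(u)=\tau_k(f_k(X_k)-f_k(u))$. If $u\in A$ is nearest to $z\in\X_i$, then Lemma~\ref{lem:surrogate} gives
\begin{equation}\label{eq:decomp}
\frac1{2U}\sum_{t=1}^T\big(C_i(x_t)-C_i(z,x_{-i,t})\big)\le\sum_{k=1}^TD_k(u)+1+\frac{2T}{\sqrt{\alpha_inB}}.
\end{equation}
By conditional independence, $\E_kD_k(u)=w_kr_k(u)$ with $w_k=\E_k\tau_k$. The number of remaining episodes does not increase with $k$, so $w_1\ge\dots\ge w_T\ge w_{T+1}:=0$. On the event of Lemma~\ref{lem:anytime}, summation by parts and \eqref{eq:moments} give
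\begin{equation}\label{eq:abel}
\sum_{k=1}^T\E_kD_k(u)=\sum_{K=1}^T(w_K-w_{K+1})\sum_{k\le K}r_k(u)\le w_1\Gamma\le\Big(1+\frac{hB}T\Big)\Gamma.
\end{equation}
The martingale differences $D_k(u)-\E_kD_k(u)$ are bounded by $2B$. By \eqref{eq:moments}, their conditional variances sum to at most $T+2B^2$. Freedman's inequality and a union bound show that, with probability at least $1-\gamma/2$, for all $u\in A$,
\begin{equation}\label{eq:freedman}
\sum_{k=1}^T\big(D_k(u)-\E_kD_k(u)\big)\le\sqrt{2(T+2B^2)\Lambda}+\tfrac43B\Lambda.
\end{equation}
Since $h=\Oh(\iota)$, $\beta=\Oh(d^4\iota)$ and $\Lambda=2d\iota$, we have $\Gamma=\Oh(d^{5/2}\iota^{3/2}(\sqrt T+T/\sqrt{\alpha_inB}))$. If $hB\le T$, then \eqref{eq:decomp}--\eqref{eq:freedman} yield \eqref{eq:general}. If $hB>T$, then \eqref{eq:general} follows from the trivial bound $\Reg_{C_i}(T)\le2UT$.

The trivial bound also gives \eqref{eq:main} when $B_*>T$. Otherwise $B_*/2\le B\le1+B_*$, so $T/\sqrt{\alpha_inB}\le\sqrt2B_*$, and \eqref{eq:main} follows from \eqref{eq:general}.
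\end{proof}

The term $B$ in \eqref{eq:general} reflects the fluctuation \eqref{eq:freedman}, and it disappears if we ask only for a bound in expectation against each fixed action. Indeed, take $\gamma=1/T$ and $T/2<B\le T$. The left side of \eqref{eq:abel} never exceeds $(1+h)T$, so taking expectations in \eqref{eq:decomp} and \eqref{eq:abel} gives, even for $n=1$,
\[
\max_{z\in\X_i}\E\sum_{t=1}^T\big(C_i(x_t)-C_i(z,x_{-i,t})\big)=\Oh\big(Ud_i^{5/2}\iota^{5/2}\sqrt{T/\alpha_i}\big).
\]

Next we dispense with the common seed. Divide the episodes into fixed blocks of length $W\le T$, treat each block as one episode with $nW$ samples, and apply \eqref{eq:general} with $B=1$. The leftover episodes cost $\Oh(UW)$, and so does the whole horizon if $T<2W$. Against all opponents that respect this schedule, we obtain, with probability at least $1-\gamma$,
\begin{equation}\label{eq:fixed}
\Reg_{C_i}(T)=\Oh\bigg(Ud_i^{5/2}\iota^{3/2}\Big(\sqrt{TW}+\frac T{\sqrt{\alpha_inW}}\Big)\bigg).
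\end{equation}
This is $\tilde\Oh(\sqrt T+T/\sqrt{\alpha n})$ for $W=1$, and $\tilde\Oh(\sqrt T+T^{3/4}(\alpha n)^{-1/4})$ for $W=\min\{T,\lceil\sqrt{T/(\alpha n)}\rceil\}$.

When all agents use the same method, the latter rate in $T$ and $n$ is also attained by gradient descent with the two-point estimates of \cite{fkm,adx}. After a translation, let every $\X_i$ contain the ball of radius $r$ about the origin. Set
\[
W=\lceil\sqrt{T/n}\rceil,\quad m=nW,\quad K=\Big\lfloor\frac T{2W}\Big\rfloor,\quad \delta=\frac r{\sqrt m},\quad H_i=d_i\Big(L\sqrt N+\frac1{\alpha_ir}\Big),\quad \iota'=\ln\frac{8T}\gamma.
\]
Agent $i$ starts from $y_{i,1}=0$. In round $k=1,\dots,K$ it privately draws a uniform unit vector $\omega_{i,k}$. It plays $y_{i,k}+\delta\omega_{i,k}$ for $W$ episodes and then $y_{i,k}-\delta\omega_{i,k}$ for $W$ episodes. From the two empirical CVaR values $\hat c_m^+$ and $\hat c_m^-$ it computes
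\begin{equation}\label{eq:grad}
g_{i,k}=\frac{d_i}{2\delta}(\hat c_m^+-\hat c_m^-)\,\omega_{i,k},\qquad y_{i,k+1}=\mathcal P_{(1-\delta/r)\X_i}\big(y_{i,k}-\eta_ig_{i,k}\big),\qquad \eta_i=\frac{D_x}{H_i\sqrt{K\iota'}},
\end{equation}
where $\mathcal P$ is the Euclidean projection. The played points lie in $\X_i$ by convexity. Any action is played in the leftover episodes.

\begin{theorem}\label{thm:grad}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold, let $n_t=n\ge1$, and let all agents use \eqref{eq:grad}. Then, with probability at least $1-\gamma$,
\[
\Reg_{C_i}(T)=\Oh\bigg(d_iD_x\Big(L_0\sqrt N+\frac U{\alpha_ir}\Big)\sqrt{\iota'}\,\Big(\sqrt T+\frac{T^{3/4}}{n^{1/4}}\Big)\bigg).
\]
\end{theorem}
\begin{proof}
We omit the index $i$ where possible. There are at most $\min\{T,2W\}\le\sqrt{2TW}$ leftover episodes, and $D_xH\ge1$, so we may ignore them and assume $K\ge1$. Let $f_k^\pm=c_m(\cdot,y_{-i,k}\pm\delta\omega_{-i,k})$, extended to convex $L$-Lipschitz functions on $\mathbb R^d$. Let $\varphi_k(y)$ be the average of $(f_k^++f_k^-)/2$ over the ball of radius $\delta$ about $y$. It is convex, $L$-Lipschitz, and within $L\delta$ of $(f_k^++f_k^-)/2$. Shrinking a comparator into $\X'=(1-\delta/r)\X_i$ moves it by at most $\delta D_x/r$. By Lemma~\ref{lem:surrogate} and convexity,
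\begin{equation}\label{eq:lin}
\frac{\Reg_{C_i}(T)}{2U}\le2W\max_{z\in\X'}\sum_{k=1}^K\langle\nabla\varphi_k(y_k),y_k-z\rangle+T\Big(3L\delta+\frac{L\delta D_x}r+\frac2{\sqrt{\alpha_im}}\Big).
\end{equation}
Since $r\le D_x$, the last term is $\Oh(D_xHT/\sqrt m)$.

Condition on the past and on $\omega_{-i,k}$. The estimates $\hat c_m^\pm$ are unbiased for $c_m$, so the smoothing identity of \cite{fkm} shows that $e_k=\nabla\varphi_k(y_k)-g_k$ has mean zero. By \eqref{eq:tail}, one sample changes $\hat c_m$ by at most $1/(\alpha_im)$. The two joint actions of a round are at distance $2\delta\sqrt N$. McDiarmid's inequality therefore gives, conditionally,
\begin{equation}\label{eq:subg}
\Prob\{\|g_k\|>(1+s)H\}\le4e^{-2s^2}\qquad\text{for all }s\ge0.
\end{equation}
Following \cite{njls}, define $z_1=0$ and $z_{k+1}=\mathcal P_{\X'}(z_k-\eta_ie_k)$. We split
\[
\langle\nabla\varphi_k(y_k),y_k-z\rangle=\langle g_k,y_k-z\rangle+\langle e_k,z_k-z\rangle+\langle e_k,y_k-z_k\rangle
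\]
and apply the standard bound for projected gradient descent to the first two terms. For all $z\in\X'$,
\[
\sum_k\langle\nabla\varphi_k(y_k),y_k-z\rangle\le\frac{D_x^2}{\eta_i}+\frac{\eta_i}2\sum_k\big(\|g_k\|^2+\|e_k\|^2\big)+\sum_k\langle e_k,y_k-z_k\rangle.
\]
By \eqref{eq:subg}, all the norms are $\Oh(H\sqrt{\iota'})$ with probability at least $1-\gamma/2$. The last sum is a martingale whose increments are conditionally sub-Gaussian with parameter $\Oh(D_xH)$, so it is $\Oh(D_xH\sqrt{K\iota'})$ with probability at least $1-\gamma/2$. Thus the right side of \eqref{eq:lin} is $\Oh(D_xH\sqrt{\iota'}(\sqrt{TW}+T/\sqrt{nW}))$, and the choice of $W$ gives the claim.
\end{proof}

We can now return to the sampling rule of \cite{source}.

\begin{corollary}\label{cor:source}
Let Assumptions \ref{as:convex} and \ref{as:lip} hold and let $n_t$ be given by \eqref{eq:nt}. With probability at least $1-\gamma$, a restarted version of Algorithm~\ref{alg:main} achieves
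\[
\Reg_{C_i}(T)=\Oh\Big(Ud_i^{5/2}\iota^{3/2}\big(\sqrt T+(\alpha bU^2)^{-1/3}\,T^{\frac{2-a}3}\big)\Big).
\]
With the same probability, a restarted version of \eqref{eq:grad} achieves $\Reg_{C_i}(T)=\tilde\Oh(T^{\frac{3-a}4})$.
\end{corollary}
\begin{proof}
For $0\le j\le\log_2T$, let phase $j$ consist of the episodes with $2^j\le T-t+1<2^{j+1}$. It has at most $2^j$ episodes, each with at least $\lceil bU^22^{ja}\rceil$ samples. Restart the method in each phase with this value of $n$ and confidence level $\gamma/T$, and discard the surplus samples. A phase with one episode costs at most $2U$. The regret is at most the sum of the regrets of the phases, and the bounds of Theorems \ref{thm:main} and \ref{thm:grad} sum geometrically in $j$.
\end{proof}

Replacing $\gamma$ by $\gamma/N$ makes these bounds hold for all agents at once. Both exponents are smaller than the exponent $1-a/4$ of \cite[Theorem 1]{source} for every $a\in(0,1)$. The gain persists if one counts samples instead of episodes. To guarantee average regret $\epsilon$, the bound of \cite{source} needs on the order of $\epsilon^{-4(1+a)/a}\ge\epsilon^{-8}$ samples in total. With $n=1$, Theorem~\ref{thm:grad} needs $\tilde\Oh(\epsilon^{-4})$ and Theorem~\ref{thm:main} needs $\tilde\Oh(\epsilon^{-3})$.

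\section{Lower Bounds}\label{sec:lower}
In this section, we show that \eqref{eq:main} and \eqref{eq:fixed} have the best possible dependence on $T$, $n$ and $\alpha$. Long blocks are costly because an agent cannot react within them. Short blocks are costly because they do not reveal the CVaR. We use one game for each effect.

In both games, $N=2$, $\X_1=\X_2=[0,1]$, $\alpha_1=\alpha_2=\alpha\le1/2$, the noise $\xi$ is uniform on $(0,1)$, and $J_2=\xi$. The cost $J_1$ will be affine in $x_1$, bounded by $3$ and $5$-Lipschitz in $x$, and $J_1(x,\xi)-\xi$ will be nondecreasing in $\xi$. The last property makes each $F_1^x$ a $1$-Lipschitz function, so that
\[
F_1^x(y)\le F_1^{x'}(y+5\|x-x'\|)\le F_1^{x'}(y)+5\|x-x'\|.
\]
Hence Assumptions \ref{as:convex} and \ref{as:lip} and condition \eqref{eq:cdf} hold with $U=3$ and $L_0=C_0=5$. In the next two lemmas we condition on the block lengths $\tau_1,\tau_2,\dots$, and agent 1 uses any algorithm that respects the schedule.

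\begin{lemma}\label{lem:long}
Let $J_1=(2x_1-1)(2x_2-1)+\xi$, and let agent 2 draw $x_2$ uniformly from $\{0,1\}$, independently for each block. Then $\E\,\Reg_{C_1}(T)\ge(\sum_k\tau_k^2/3)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\sigma_k$ be the value of $2x_2-1$ in block $k$. Up to an additive constant, $C_1=(2x_1-1)\sigma_k$ in this block. The action of agent 1 in block $k$ is independent of $\sigma_k$, so the expected regret equals $\E|\sum_k\tau_k\sigma_k|$. The claim is now Khintchine's inequality.
\end{proof}

\begin{lemma}\label{lem:short}
Let $n_t\le n$ for all $t$, let $B$ be a real number with $\alpha nB\ge1$, and let $s=\lceil\log_2T\rceil+2$. There are a game as above and distributions $\mu_+,\mu_-$ on $\X_2$, depending only on $(T,n,\alpha,B)$, with the following property. Let $\mathcal S$ be a union of blocks. Independently for each block, let agent 2 draw its action from $\mu_\pm$ in $\mathcal S$ and from $(\mu_++\mu_-)/2$ outside $\mathcal S$, and denote the two resulting expectations by $\E_\pm$. Then $\E_\pm\Reg_{C_1}(T)\ge0$. If, in addition, every block in $\mathcal S$ has length at most $B$, then
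\[
\E_+\Reg_{C_1}(T)+\E_-\Reg_{C_1}(T)\ge\frac{|\mathcal S|}{32s^{5/2}\sqrt{\alpha nB}},
\]
where $|\mathcal S|$ is the number of episodes in $\mathcal S$.
\end{lemma}
\begin{proof}
We begin with the game. Put $m=nB$, $\varrho=\frac1{2s}\sqrt{\alpha/m}$ and $p_j=\alpha+(j-s)\varrho$ for $j=0,\dots,2s$. Since $\alpha m\ge1$, we have $\varrho\le\alpha/(2s)$ and $p_j\in[\alpha/2,3/4]$. For $p$ in this interval, let
\[
\psi_p(\xi)=\frac{\xi}{1-p}\quad\text{if }\xi\le1-p,\qquad \psi_p(\xi)=2-\frac{1-\xi}p\quad\text{if }\xi>1-p.
\]
This function is continuous, has slope at least $1$ in $\xi$, and is $(2/\alpha)$-Lipschitz in $p$. For a constant $c_0\in[0,1]$ chosen below, define
\[
J_1\Big(x_1,\frac j{2s},\xi\Big)=\psi_{p_j}(\xi)+\frac{x_1}s\big(\mathbf 1\{\xi>1-p_j\}-c_0\big),
\]
and interpolate linearly in $x_2$. The values at neighboring nodes differ by at most $2\varrho/\alpha+1/s\le2/s$. Thus $J_1$ is $4$-Lipschitz in $x_2$ and $1$-Lipschitz in $x_1$, and it has all the properties listed above. Since $J_1$ increases in $\xi$, we have $C_1=\alpha^{-1}\int_{1-\alpha}^1J_1\,d\xi$. At node $j$ this is an affine function of $x_1$ with slope
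\[
\frac{\phi(p_j)-c_0}s,\qquad\text{where}\quad\phi(p_j)=\min\{1,p_j/\alpha\}=1-\frac\varrho\alpha(s-j)_+.
\]

Next we choose the distributions. Give node $j$ the weight $2^{1-2s}\binom{2s}j$. The even nodes and the odd nodes then each carry a probability distribution. These two distributions give the same expectation to every polynomial in $j$ of degree less than $2s$, because the finite difference of order $2s$ of such a polynomial vanishes. On the other hand, the coefficient of $z^{s-1}$ in $(1-z)^{2s}(1-z)^{-2}$ is
\[
\sum_j(-1)^j\binom{2s}j(s-j)_+=(-1)^{s-1}\binom{2s-2}{s-1},
\]
and $\binom{2s-2}{s-1}\ge4^{s-1}/(2\sqrt s)$. So the two means of $\phi(p_j)$ differ by at least $\varrho/(4\alpha\sqrt s)$. Let $c_0$ be their midpoint, let $\mu_+$ be the distribution with the larger mean, and let $\mu_-$ be the other one. The mean slope under $\mu_\pm$ is $\pm\Delta$, where
\[
\Delta\ge\frac{\varrho}{8\alpha s^{3/2}}=\frac1{16s^{5/2}\sqrt{\alpha m}}.
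\]
The mean slope outside $\mathcal S$ is zero, and in each block the action of agent 1 is independent of the node. Comparing with the actions $0$ and $1$, respectively, we get
\begin{equation}\label{eq:two}
\E_+\Reg_{C_1}(T)\ge\Delta\,\E_+\sum_{t\in\mathcal S}x_{1,t}\ge0,\qquad \E_-\Reg_{C_1}(T)\ge\Delta\,\E_-\sum_{t\in\mathcal S}(1-x_{1,t})\ge0.
\end{equation}

It remains to show that agent 1 cannot distinguish the two cases. At node $j$, a cost sample equals $\chi+\zeta+x_1(\chi-c_0)/s$, where $\chi=\mathbf 1\{\xi>1-p_j\}$ is Bernoulli$(p_j)$ and $\zeta$ is uniform on $(0,1)$ and independent of $\chi$. So all the information about the nodes is in the bits $\chi$. A block of length at most $B$ has $m'\le m$ bits. Their density with respect to independent Bernoulli$(\alpha)$ bits is $\prod_{l=1}^{m'}(1+\theta_j\bar\chi_l)$, where
\[
\bar\chi_l=\frac{\chi_l-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad \theta_j=\frac{p_j-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad \theta_j^2\le\frac1{2m}.
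\]
The products of distinct $\bar\chi_l$ are orthonormal under this reference law, and the moments of $\theta_j$ under $\mu_+$ and $\mu_-$ agree below order $2s$. The squared $L^2$ distance between the two mixture densities is therefore
\[
\sum_{l\ge2s}\binom{m'}l\big(\E_{\mu_+}\theta_j^l-\E_{\mu_-}\theta_j^l\big)^2\le\sum_{l\ge2s}\frac{4m^l}{(2m)^l}=8\cdot4^{-s}.
\]
The total variation distance for one block is thus at most $\sqrt2\,2^{-s}\le1/(2T)$. Different blocks have independent bits, and blocks outside $\mathcal S$ have the same law in both cases. Hence the two laws of the action sequence of agent 1 are within total variation distance $1/2$. Adding the inequalities in \eqref{eq:two} gives the lower bound $\Delta|\mathcal S|/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\ge2$, $\alpha\in(0,1/2]$, $n_t\le n$ for all $t$, and $\alpha nT\ge1$. Fix a rule for drawing the schedule and an algorithm for agent 1 that respects it. There are a two-agent game that satisfies Assumptions \ref{as:convex} and \ref{as:lip} and \eqref{eq:cdf}, with $d_1=d_2=D_x=1$, $U=3$ and $L_0=C_0=5$, and an opponent that respects the schedule, such that
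\[
\E\,\Reg_{C_1}(T)\ge\frac{c_1}{(\ln T)^{5/2}}\cdot
\begin{cases}
\sqrt T+T^{2/3}(\alpha n)^{-1/3}&\text{for every random schedule},\\
\sqrt T+T^{3/4}(\alpha n)^{-1/4}&\text{for every fixed schedule},\\
\sqrt T+T\min\{1,(\alpha n)^{-1/2}\}&\text{if all blocks have length one},
\end{cases}
\]
where $c_1>0$ is a universal constant.
\end{theorem}
\begin{proof}
Since $\sum_k\tau_k^2\ge T$, Lemma~\ref{lem:long} always gives the bound $\sqrt{T/3}$. It suffices to obtain the second term in each case. Every choice of $B$ below satisfies $\alpha nB\ge1$.

For a random schedule, take $B=T^{2/3}(\alpha n)^{-1/3}$, so that $T/\sqrt{\alpha nB}=B$. Consider the instance of Lemma~\ref{lem:long} and the two instances of Lemma~\ref{lem:short} in which $\mathcal S$ is the whole horizon. None of the three opponents needs to know the block lengths in advance. Given the schedule, all three expected regrets are nonnegative. If some block is longer than $B$, the first is at least $B/\sqrt3$. Otherwise the other two sum to at least $B/(32s^{5/2})$. After averaging over the schedule, one of the three is at least $B/(96s^{5/2})$.

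For a fixed schedule, take $B=\sqrt{T/(\alpha n)}$, so that $\sqrt{BT}=T/\sqrt{\alpha nB}=T^{3/4}(\alpha n)^{-1/4}$. Let $\mathcal S$ be the union of the blocks of length at most $B$, which the opponent now knows. If $|\mathcal S|\ge T/2$, apply Lemma~\ref{lem:short}. Otherwise $\sum_k\tau_k^2\ge BT/2$, and Lemma~\ref{lem:long} applies.

If all blocks have length one, apply Lemma~\ref{lem:short} to the whole horizon with $B=\max\{1,1/(\alpha n)\}$.
\end{proof}

With $\gamma=1/T$, the bounds \eqref{eq:main} and \eqref{eq:fixed} also hold in expectation, so all three cases are tight up to logarithmic factors in fixed dimension. For the rule \eqref{eq:nt} we may take $n=n_1$, and the restarts of Corollary~\ref{cor:source} apply to \eqref{eq:fixed} as well. The optimal exponents are therefore $\max\{1/2,(2-a)/3\}$, $(3-a)/4$ and $1-a/2$. Note that Theorem~\ref{thm:lower} concerns guarantees that hold against every opponent who respects the schedule, as that of Theorem~\ref{thm:main} does. It does not exclude faster rates for protocols that rely on all agents running one particular algorithm.

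\section{Conclusion}\label{sec:conclusion}
We reduced the high-probability regret of risk-averse online convex games with bandit feedback from $\tilde\Oh(T^{1-a/4})$ to $\tilde\Oh(T^{\max\{1/2,(2-a)/3\}})$ with a common random schedule, and to $\tilde\Oh(T^{(3-a)/4})$ with a gradient method that needs no shared randomness. Neither result requires regularity of the cost distributions. Matching lower bounds show how much can be gained by holding actions for fixed or random times when the opponents are otherwise arbitrary. It remains open whether the rate of Theorem~\ref{thm:main} can be reached in time polynomial in the dimension, whether its factor $d_i^{5/2}$ can be lowered to the $d_i^{3/2}$ known for sub-Gaussian noise \cite{bakhtiari}, and what the optimal rate is when all agents follow the same algorithm.

\begin{thebibliography}{99}
\bibitem{gordon} G.~J. Gordon, A.~Greenwald, and C.~Marks, ``No-regret learning in convex games,'' in \emph{Proc. ICML}, 2008.
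\bibitem{ru} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, no.~3, 2000.
\bibitem{cardoso} A.~R. Cardoso and H.~Xu, ``Risk-averse stochastic convex bandit,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{levy} D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford, ``Large-scale methods for distributionally robust optimization,'' in \emph{Proc. NeurIPS}, 2020. arXiv:2010.05893.
\bibitem{blanchet} J.~H. Blanchet and P.~W. Glynn, ``Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization,'' in \emph{Proc. Winter Simulation Conference}, 2015.
\bibitem{wsz} Z.~Wang, Y.~Shen, and M.~M. Zavlanos, ``Risk-averse no-regret learning in online convex games,'' in \emph{Proc. ICML}, 2022. arXiv:2203.08957.
\bibitem{source} Z.~Wang, Y.~Shen, Z.~I. Bell, S.~Nivison, M.~M. Zavlanos, and K.~H. Johansson, ``A zeroth-order momentum method for risk-averse online convex games,'' in \emph{Proc. IEEE CDC}, 2022. arXiv:2209.02838.
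\bibitem{nash} Z.~Wang, Y.~Shen, M.~M. Zavlanos, and K.~H. Johansson, ``Learning of Nash equilibria in risk-averse games,'' arXiv:2403.10399, 2024.
\bibitem{distributed} S.~Wang, K.~Huang, L.~Xu, and K.~H. Johansson, ``Distributed risk-averse optimization via CVaR,'' arXiv:2609.04460, 2026.
\bibitem{nonstat} S.~Wang, Z.~Wang, X.~Yi, M.~M. Zavlanos, K.~H. Johansson, and S.~Hirche, ``Risk-averse learning with non-stationary distributions,'' arXiv:2404.02988, 2024.
\bibitem{varying} S.~Wang, Z.~Wang, and K.~H. Johansson, ``Risk-averse learning with varying risk levels,'' arXiv:2512.22986, 2025.
\bibitem{arora} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.
\bibitem{foster} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan, ``On the complexity of adversarial decision making,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2206.13063.
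\bibitem{lg} T.~Lattimore and A.~Gy\"orgy, ``Mirror descent and the information ratio,'' in \emph{Proc. COLT}, 2021.
\bibitem{lattimore} T.~Lattimore, ``Improved regret for zeroth-order adversarial bandit convex optimisation,'' \emph{Mathematical Statistics and Learning}, 2020. arXiv:2006.00475.
\bibitem{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, vol.~113, 1999.
\bibitem{tian} K.~Tian, W.~Kong, and G.~Valiant, ``Learning populations of parameters,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{bakhtiari} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff, ``Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret,'' arXiv:2611.33531, 2026.
\bibitem{fkm} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
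\bibitem{adx} A.~Agarwal, O.~Dekel, and L.~Xiao, ``Optimal algorithms for online convex optimization with multi-point bandit feedback,'' in \emph{Proc. COLT}, 2010.
\bibitem{njls} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~4, 2009.
\end{thebibliography}

\end{document}
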